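\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\LL}{\mathcal{L}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\DE}{\mathcal{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ve}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Lip}{\|\LL\|_{\mathrm{Lip}}}
\DeclareMathOperator*{\argmax}{argmax}

\title{Finite-Budget Learning Dynamics:\\ What Population-Based Training Selects at Low Temperature}
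\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Population-Based Training (PBT) is commonly read as a bilevel method, in which training minimises a loss $\LL$ and selection tunes the hyperparameters for a fitness $\F$. This reading presumes unlimited training between replacements. We ask which problem PBT solves on a finite budget. At inverse temperature $\beta$, let the selection pressure be $a\beta$, the mean training time between replacements $e^{\kappa\beta}$, and the population size $e^{n\beta}$. We prove that, as $\beta\to\infty$, the agents copied in the long run concentrate on the solutions of
\[
\text{maximise}\quad a\F-\Pi_\kappa\qquad\text{subject to}\quad \Pi_\kappa\le n,
\]
where $\Pi_\kappa$ is an explicit penalty defined by paths in the loss landscape. The result holds for the continuous-time agent system on a torus, for smooth non-convex losses and arbitrary initial states, under a non-degeneracy condition on the solutions. For the kinetic equation the constraint disappears and no such condition is needed. Populations of polynomial size select the fittest local minimum of depth at least $\kappa$. For a single-well loss there is a sharp transition to a phase in which selection ignores the loss, even though training is exponentially longer than its own relaxation time. In an explicit example, adding agents moves the outcome from the best hyperparameter to the worst.
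\end{abstract}

\tableofcontents

\section{Introduction}

Population-Based Training (PBT) trains many neural networks in parallel and repeatedly overwrites some of them with perturbed copies of those that perform well \citep{jaderberg}. A copy receives the weights of its parent as well as the hyperparameters. This makes the method economical, since no network is trained from scratch. It also lets selection act on the weights, which are supposed to be determined by the training loss.

\citet{bip} model PBT as a system of Langevin diffusions interacting through selection and mutation, and prove its convergence to a kinetic equation over finite time horizons. They then formally send the speed of training to infinity. The weights are replaced by a Gibbs measure, and the hyperparameters follow a closed equation driven by a Gibbs-averaged fitness. At low temperature this fitness is a penalised form of the bilevel objective of hyperparameter optimisation. Their convergence theorem concerns the averaged equation under strong selection.

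In the averaged equation inherited weights play no role. Yet low temperature makes them persist for longer, strong selection rewards an agent that holds favourable weights even briefly, and a large population offers frequent opportunities to copy that agent. It is therefore natural to ask \emph{which optimisation problem PBT solves when the training between replacements is long but finite}, and how much training makes the averaged prediction correct.

For a single diffusion, the behaviour on exponentially long time scales is classical \citep{fw}. It is governed by the depths of the wells, which also determine the cooling schedules of simulated annealing \citep{hajek,hks}. Low-temperature limits of genetic algorithms with a fixed number of agents were studied by \citet{cerf}, and those of infinite-population Feynman--Kac models by \citet{dm03,dm06}. \citet{jm} treat Fleming--Viot particles in a metastable domain, and \citet{jlr} the limit of fast selection. Closest in modelling terms, \citet{jung} derive an effective reward for agents that copy both a policy and an internal state, and handle partially separated time scales by a Gaussian closure. To our knowledge, the joint effect of temperature, selection pressure, training time and population size on the selected state has not been determined.

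We determine it here, directly for the agent system and its kinetic equation. The results are the following.
\begin{itemize}
\item \textbf{A finite-budget penalty (Section~\ref{sec:penalty}).} The averaged model penalises a state by its excess loss. On a training budget $e^{\kappa\beta}$ the correct penalty is a function $\Pi_\kappa\le\kappa$, which weighs the descent available from a state against the climb needed to reach it.

\item \textbf{Limit of the kinetic equation (Theorem~\ref{t:pde}).} From every initial datum, the copied agents concentrate on the maximisers of $a\F-\Pi_\kappa$. When these share one hyperparameter, we obtain the limiting hyperparameter density uniformly in time.

\item \textbf{Finite populations (Theorems~\ref{t:finite} and~\ref{t:depth}).} A population of size $e^{n\beta}$ solves the same problem under the constraint $\Pi_\kappa\le n$. With polynomially many agents, or with moderate selection pressure, it solves a bilevel problem over the local minima of depth at least $\kappa$. Both results hold at all times beyond $e^{C\beta}$.

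\item \textbf{Sharp thresholds (Section~\ref{sec:consequences}).} We find the population size above which the kinetic equation predicts the selected state. For single-well losses we also find the training time above which the averaged equation does so.
\end{itemize}

Section~\ref{sec:model} sets out the model and the scaling. Section~\ref{sec:penalty} introduces the penalty and the two single-agent estimates behind it. The main theorems are stated in Section~\ref{sec:main} and applied in Section~\ref{sec:consequences}, and Section~\ref{sec:outlook} discusses their scope. The proofs are given in the appendices.

\section{Modelling training on a finite budget}\label{sec:model}

\subsection{The agent system and its kinetic description}

An agent is a pair $x=(\theta,h)\in\X:=\Theta\times H$ of parameters and hyperparameters. We work on a compact state space.

\begin{assumption}\label{a:model}
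The parameter space is $\Theta=(\RR/2\pi\mathbb Z)^d$, and $H\subset\RR^{d_h}$ is compact and convex with non-empty interior. The loss $\LL:\X\to\RR$ is smooth and the fitness $\F:\X\to\RR$ is continuous.
\end{assumption}

Between replacements, each of the $N$ agents $X^i=(\theta^i,h^i)$ keeps $h^i$ fixed and trains according to
\begin{equation}\label{eq:sde}
d\theta^i=-\frac1\ve\nabla_\theta\LL(\theta^i,h^i)\,dt+\sqrt{\frac{2}{\ve\beta}}\,dW^i_t ,
\end{equation}
with independent Brownian motions $W^i$. We write $P_t$ for the associated semigroup on $\X$. Each agent is replaced at the times of an independent Poisson clock of rate one. The parent is drawn from $G[f^N]$, where
\[
f^N=\frac1N\sum_{i=1}^N\delta_{X^i},\qquad G[f]:=\frac{e^{\alpha\F}f}{\langle e^{\alpha\F},f\rangle},
\]
and $\alpha\ge0$ is the selection pressure. The child of $(\theta,h)$ is $(\theta,h')$, with $h'$ drawn from the law $K(h,\cdot)$ of $\mathrm{Project}_H(h+\sigma\xi)$. Here $\xi$ is a standard Gaussian vector and $\sigma>0$ is fixed.

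This is the continuous-time version ($\tau\to0$) of Algorithm~1 of \citet{bip}, with the weights $e^{\alpha\F}$ used in their experiments. The corresponding two-scale kinetic equation is
\begin{equation}\label{eq:pde}
\frac{\partial f}{\partial t}=\frac1\ve\Big(\nabla_\theta\cdot(f\nabla_\theta\LL)+\frac1\beta\Delta_\theta f\Big)+G[f]K-f ,
\end{equation}
where $K$ acts on the variable $h$ only. We use its mild form
\begin{equation}\label{eq:mild}
f(t)=e^{-t}f_0P_t+\int_0^te^{-(t-u)}\,G[f(u)]KP_{t-u}\,du .
\end{equation}
Since $G$ is Lipschitz in total variation, \eqref{eq:mild} has a unique solution for every probability measure $f_0$. We denote its $h$-marginal by $\rho(t)$.

\subsection{The low-temperature scaling}

All limits are taken as $\beta\to\infty$, with $\alpha$, $\ve$ and $N$ depending on $\beta$.

\begin{assumption}\label{a:scaling}
We have $\ve\le1$, and there are $a,\kappa,n\in[0,\infty)$ such that
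\[
\frac\alpha\beta\to a,\qquad\frac1\beta\log\frac1\ve\to\kappa,\qquad\frac1\beta\log N\to n .
\]
\end{assumption}

Assumptions~\ref{a:model} and~\ref{a:scaling} are in force throughout. For comparison, let $\mu^\infty_\LL(\cdot|h)\propto e^{-\beta\LL(\cdot,h)}$ be the Gibbs measure. The averaged equation of \citet{bip} is driven by $\overline\F(h)=\log\int e^{\alpha\F}\,d\mu^\infty_\LL(\cdot|h)$. Laplace's method gives
\begin{equation}\label{eq:averaged}
\frac1\beta\,\overline\F(h)\longrightarrow\max_\theta\,(a\F-\Pi_\infty)(\theta,h),\qquad
\Pi_\infty(\theta,h):=\LL(\theta,h)-\min\LL(\cdot,h).
\end{equation}
The averaged model thus favours the maximisers of $a\F-\Pi_\infty$.

\section{The finite-budget penalty}\label{sec:penalty}

\subsection{Definition and geometry}

For $\theta,y\in\Theta$, let $\CC_h(\theta,y)$ be the infimum, over continuous paths from $\theta$ to $y$, of the largest value of $\LL(\cdot,h)$ on the path. Define
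\begin{equation}\label{eq:Pi}
\Pi_\kappa(\theta,h):=\max_{y\in\Theta}\ \min\Big\{\underbrace{\LL(\theta,h)-\LL(y,h)}_{\text{descent}},\ \ \kappa-\big[\underbrace{\CC_h(\theta,y)-\LL(\theta,h)}_{\text{climb}}\big]\Big\}.
\end{equation}
The function $\CC_h(\theta,y)$ is Lipschitz in all three variables, so $\Pi_\kappa$ is Lipschitz. Moreover $0\le\Pi_\kappa\le\kappa\wedge\Pi_\infty$, and $\Pi_\kappa=\Pi_\infty$ once $\kappa\ge\max\LL-\min\LL$.

The \emph{depth} of a state, in the sense of \citet{hajek}, is the least climb needed to reach a lower loss:
\[
\mathrm{dep}(\theta,h):=\inf\big\{\CC_h(\theta,y)-\LL(\theta,h)\ :\ \LL(y,h)<\LL(\theta,h)\big\},\qquad\inf\emptyset=\infty .
\]
By \eqref{eq:Pi}, $\Pi_\kappa(x)=0$ exactly when $\mathrm{dep}(x)\ge\kappa$. In a landscape with two wells, the bottom $x$ of the upper well has penalty $\Pi_\infty(x)\wedge(\kappa-\mathrm{dep}(x))_+$. We call $(\theta_0,h_0)$ \emph{strictly deep} if, for some $z>\LL(\theta_0,h_0)+\kappa$, the point $\theta_0$ is the only minimiser of $\LL(\cdot,h_0)$ in its connected component of $\{\LL(\cdot,h_0)<z\}$. Such a state has zero penalty.

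\begin{remark}
The function $\LL+\kappa-\Pi_\kappa$ is obtained by flooding the wells of $\LL(\cdot,h)$ with water of depth at most $\kappa$. In image analysis this operation is known as the H-minima transform \citep{soille}.
\end{remark}

\subsection{Interpretation as an occupation time}

On the exponential scale, $e^{-\beta\Pi_\kappa(x)}$ is the longest time that an agent can expect to spend near $x$ before being replaced. The upper bound holds wherever the agent is born.

\begin{proposition}\label{p:upper}
We have $\displaystyle\ \omega:=\int_0^1\big\|P_t\,e^{\beta\Pi_\kappa}\big\|_\infty\,dt=e^{o(\beta)}$.
\end{proposition}

The matching lower bound is attained by agents born near $x$, and we need it in the following form.

\begin{definition}\label{d:niche}
A \emph{niche} consists of non-empty open sets $\Gamma_0=A\times O\subset\Gamma=D\times O$ of $\X$, independent of $\beta$, and numbers $s=s(\beta)\in(0,\beta^{-2}]$ and $q=q(\beta)\in(0,1]$ such that, for some $c>0$ and all large $\beta$,
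\begin{equation}\label{eq:niche}
e^{-t}P_t\one_\Gamma(x)\ge c,\qquad e^{-t}P_t\one_{\Gamma_0}(x)\ge q\qquad\text{for all }x\in\Gamma,\ \ s\le t\le4\beta^2s .
\end{equation}
\end{definition}

Thus $\Gamma$ retains agents on the time scale $s$, and they spend a fraction at least $q$ of that time in $\Gamma_0$.

\begin{proposition}\label{p:niche}
Let $U_0$ be a neighbourhood of $x_0=(\theta_0,h_0)\in\X$, and let $\delta>0$.
\begin{enumerate}[label=(\roman*)]
\item There is a niche with $\Gamma_0\subset U_0$ and $sq\ge e^{-\beta(\Pi_\kappa(x_0)+\delta)}$.
\item If $\kappa>0$ and $x_0$ is strictly deep, there is a niche with $\Gamma_0\subset U_0$, $s=\beta^{-2}$ and $q$ independent of $\beta$.
\end{enumerate}
In both cases, if $R\in(0,1)$ satisfies $R\Lip<\kappa-\Pi_\kappa(x_0)$, then $D$ can be chosen to contain $B(\theta_0,R)$.
\end{proposition}

The first proposition combines a weighted Poincar\'e inequality with the analyticity of $P_t$ on $L^p$ for $p$ close to one. The second follows from a spectral estimate inside a valley of the loss. See Appendix~\ref{app:one}.

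\section{Convergence toward the selected solution}\label{sec:main}

The two propositions suggest the answer. An agent born near $x$ is copied at a rate proportional to $e^{\alpha\F(x)}$ during a total time $e^{-\beta\Pi_\kappa(x)}$. Its lifetime number of children therefore has exponent
\[
J(x):=a\F(x)-\Pi_\kappa(x),
\]
up to a normalisation common to all agents. That selection should maximise lifetime reproduction when competition scales all birth rates alike is a familiar principle in ecology \citep{md}. In a finite population there is also a feasibility condition. Even if every birth takes place near $x$, only about $Ne^{-\beta\Pi_\kappa(x)}$ agents are there at a given time, and this number must not be small.

\subsection{The kinetic equation}

\begin{theorem}\label{t:pde}
For every open set $U\supset\argmax J$, the solutions of \eqref{eq:mild} satisfy
\[
\lim_{\beta\to\infty}\ \sup_{f_0}\ \sup_{t\ge0}\ \int_t^{t+1}G[f(u)](U^c)\,du=0 .
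\]
If all maximisers of $J$ have the same hyperparameter $h^\dagger$, then
\[
\lim_{\beta\to\infty}\ \sup_{f_0}\ \sup_{t\ge0}\ \big\|\rho(t)-e^{-t}\rho(0)-(1-e^{-t})K(h^\dagger,\cdot)\big\|_{\mathrm{TV}}=0 .
\]
\end{theorem}

The proof, in Appendix~\ref{app:pde}, shows that $\langle e^{\alpha\F},f\rangle$ can only rarely be much smaller than $e^{\beta\max J}$, because at such times the mass of a niche grows by an exponentially large factor. It does not require convergence to a steady state.

\subsection{Finite populations}

\begin{definition}\label{d:select}
The agent system \emph{selects} a compact set $\M\subset\X$ if, for every open $U\supset\M$, there is $C>0$ such that
\[
\lim_{\beta\to\infty}\ \sup_{(X^1_0,\dots,X^N_0)\in\X^N}\ \sup_{t\ge e^{C\beta}}\ \int_t^{t+1}\EE\,G[f^N(u)](U^c)\,du=0 .
\]
\end{definition}

The integral is the expected number, per agent, of copies made during $[t,t+1]$ from parents outside $U$. Let
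\begin{equation}\label{eq:problem}
\Lambda_n:=\max\{J(x):\Pi_\kappa(x)\le n\},
\end{equation}
and let $\M_n$ be the set of maximisers.

\begin{assumption}\label{a:nondeg}\
\begin{enumerate}[label=(\roman*)]
\item All points of $\M_n$ have the same parameter component $\theta^\dagger$.
\item Either $n>\kappa$, or some $x^\dagger\in\M_n$ with $\Pi_\kappa(x^\dagger)<\kappa$ lies in the closure of $\{\Pi_\kappa<n\}$.
\end{enumerate}
\end{assumption}

For $0<n<\kappa$, condition (ii) holds whenever the non-decreasing function $n\mapsto\Lambda_n$ is left-continuous at $n$. It therefore excludes at most countably many values of $n$.

\begin{theorem}\label{t:finite}
Let $a>0$ and $n>0$, and let Assumption~\ref{a:nondeg} hold. Then the agent system selects $\M_n$.
\end{theorem}

This cannot be obtained by comparison with the kinetic equation, since the two answers differ when the constraint excludes the maximisers of $J$. Instead we show that a single agent in a suitable niche takes over the population with probability at least $e^{-C\beta}$, while an occupied niche is lost with probability at most $e^{-c\beta^2}$. The main difficulty is that a rare agent in an infeasible state can momentarily hold almost all the selection weight. The details are in Appendix~\ref{app:finite}.

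\subsection{Moderate populations and moderate selection}

When $a$ or $n$ vanishes, the penalty becomes a hard constraint. Let
\[
\M_{\mathrm{dep}}:=\argmax\{\F(x):\mathrm{dep}(x)\ge\kappa\}.
\]

\begin{theorem}\label{t:depth}
Let $\kappa>0$ and $a\wedge n=0$, with $\alpha/\log\beta\to\infty$ and $N\ge\beta^6$. Assume that all points of $\M_{\mathrm{dep}}$ have the same parameter component $\theta^\dagger$, and that one of them is a limit of strictly deep states. Then the agent system selects $\M_{\mathrm{dep}}$.
\end{theorem}

\begin{remark}
Suppose that each $\LL(\cdot,h)$ has a unique global minimiser $\theta^\star(h)$, and that the bilevel problem $\max_h\F(\theta^\star(h),h)$ has a unique solution $x^\star=(\theta^\star(h^\star),h^\star)$. In the regime of Theorem~\ref{t:depth}, the system selects $x^\star$ as soon as
\[
\kappa>\sup\{\mathrm{dep}(x):x\ne x^\star,\ \F(x)\ge\F(x^\star)\}.
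\]
Training therefore need not reach the Gibbs equilibrium. It only has to empty the spurious wells that are at least as fit as $x^\star$, however deep the others are.
\end{remark}

\section{Thresholds and an illustrative example}\label{sec:consequences}

\subsection{The population size needed by the kinetic equation}

\begin{corollary}\label{c:N}
Let $a>0$, and suppose that $J$ has a unique maximiser $x^\dagger$. The agent system selects $\{x^\dagger\}$ if $n>\Pi_\kappa(x^\dagger)$, and does not if $n<\Pi_\kappa(x^\dagger)$.
\end{corollary}

The proof is at the end of Appendix~\ref{app:finite}. Since $\Pi_\kappa\le\kappa$, a population of size $e^{\delta\beta}/\ve$ with any $\delta>0$ is always sufficient, whatever $a$ and $d$ are.

\subsection{The training time needed by the averaged equation}

\begin{corollary}\label{c:well}
Let $a>0$, and suppose that all sublevel sets $\{\LL(\cdot,h)\le z\}$ are connected. Then $\Pi_\kappa=\Pi_\infty\wedge\kappa$. With $\kappa_c:=a\max\F-\max(a\F-\Pi_\infty)$,
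\[
\argmax J=\begin{cases}\argmax\,(a\F-\Pi_\infty)&\text{if }\kappa>\kappa_c,\\ \argmax\,\F&\text{if }\kappa<\kappa_c.\end{cases}
\]
If $n>\kappa$ then $\M_n=\argmax J$. If $n<\kappa$ then $\M_n=\argmax\{a\F-\Pi_\infty:\Pi_\infty\le n\}$.
\end{corollary}

\begin{proof}
Connectedness gives $\CC_h(\theta,y)=\LL(\theta,h)\vee\LL(y,h)$, so the maximum in \eqref{eq:Pi} is attained at a global minimiser. Hence $\Pi_\kappa=\Pi_\infty\wedge\kappa$ and $J=(a\F-\Pi_\infty)\vee(a\F-\kappa)$. The claims follow.
\end{proof}

We have $\kappa_c>0$ unless some maximiser of $\F$ already minimises the loss. A single well relaxes in training time $e^{o(\beta)}$ \citep{hks}, but the kinetic equation needs training time $e^{\kappa_c\beta}$ to follow the averaged prediction \eqref{eq:averaged}. When $\kappa<\kappa_c\wedge n$, the loss has no influence on the selected state. The fittest weights are passed from copy to copy faster than training can move them.

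This concentration at maximal fitness recalls the condensation found by \citet{kingman}, although here it concerns the parents rather than the bulk of the population. The constraint $\Pi_\infty\le n$ is analogous to freezing in the random energy model \citep{derrida}.

\subsection{More agents can give a worse hyperparameter}

Take $d=1$, $H=[0,1]$, $\alpha=\beta$, $\ve=e^{-\beta/4}$, and
\[
\LL(\theta,h)=\sin^2(\theta/2),\qquad\F(\theta,h)=h\sin^2(\theta/2)-h^2/2 .
\]
The bilevel objective is $\F(0,h)=-h^2/2$, so $h=0$ is the best hyperparameter and $h=1$ is the worst. The function $\F-\Pi_\infty=(h-1)\sin^2(\theta/2)-h^2/2$ has its only maximum, $0$, at $(0,0)$. The fitness has its only maximum, $1/2$, at $(\pi,1)$. Hence $\kappa=1/4<\kappa_c=1/2$, and we obtain the following outcomes.
\begin{center}
\begin{tabular}{lc}
\hline
Model & Selected hyperparameter\\
\hline
Averaged prediction \eqref{eq:averaged} & $h=0$\\
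Agent system with $N\ge\beta^6$ and $n<1/4$ & $h=0$\\
Agent system with $n>1/4$ & $h=1$\\
Kinetic equation \eqref{eq:pde} & $h=1$\\
\hline
\end{tabular}
\end{center}

\section{Conclusion and outlook}\label{sec:outlook}

At low temperature, PBT solves a problem that depends on its resources. The penalty that training can impose on the log-weight $\alpha\F$ is at most $\log(1/\ve)$ to leading order, and it is smaller behind a barrier. The population can sustain only those states whose penalty, in the same units, is at most $\log N$. Selection pressure and population size therefore change the selected solution, and both have to be matched by enough training.

The results are asymptotic, with the dimension and the mutation strength fixed, and we have not optimised the waiting time $e^{C\beta}$. They concern isotropic noise and a model in which a new agent may be copied at once. The phase that ignores the loss relies on this last feature, whereas implementations of PBT often impose a minimum amount of training between evaluations. Finding the selected state under such a rule, or with a fixed step $\tau>0$, remains open.

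\begin{thebibliography}{99}

\bibitem[Borghi et~al.(2026)]{bip}
G.~Borghi, H.~Im and L.~Pareschi. Two-time-scale learning dynamics: a population view of neural network training. arXiv:2603.19808, 2026.

\bibitem[Bovier et~al.(2018)]{bcs}
A.~Bovier, L.~Coquille and C.~Smadi. Crossing a fitness valley as a metastable transition in a stochastic population model. arXiv:1801.06473, 2018.

\bibitem[Cerf(1998)]{cerf}
R.~Cerf. Asymptotic convergence of genetic algorithms. \emph{Adv. Appl. Probab.}, 30:521--550, 1998.

\bibitem[Del~Moral and Miclo(2003)]{dm03}
P.~Del~Moral and L.~Miclo. Annealed Feynman--Kac models. \emph{Comm. Math. Phys.}, 235:191--214, 2003.

\bibitem[Del~Moral and Miclo(2006)]{dm06}
P.~Del~Moral and L.~Miclo. Dynamiques recuites de type Feynman--Kac: r\'esultats pr\'ecis et conjectures. \emph{ESAIM Probab. Stat.}, 10:76--140, 2006.

\bibitem[Derrida(1981)]{derrida}
B.~Derrida. Random-energy model: an exactly solvable model of disordered systems. \emph{Phys. Rev. B}, 24:2613--2626, 1981.

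\bibitem[Freidlin and Wentzell(2012)]{fw}
M.~I. Freidlin and A.~D. Wentzell. \emph{Random Perturbations of Dynamical Systems}. Springer, third edition, 2012.

\bibitem[Hajek(1988)]{hajek}
B.~Hajek. Cooling schedules for optimal annealing. \emph{Math. Oper. Res.}, 13:311--329, 1988.

\bibitem[Holley et~al.(1989)]{hks}
R.~Holley, S.~Kusuoka and D.~Stroock. Asymptotics of the spectral gap with applications to the theory of simulated annealing. \emph{J. Funct. Anal.}, 83:333--347, 1989.

\bibitem[Jaderberg et~al.(2017)]{jaderberg}
M.~Jaderberg et~al. Population based training of neural networks. arXiv:1711.09846, 2017.

\bibitem[Journel and Monmarch\'e(2022)]{jm}
L.~Journel and P.~Monmarch\'e. Uniform convergence of the Fleming--Viot process in a hard killing metastable case. arXiv:2207.02030, 2022.

\bibitem[Journel et~al.(2024)]{jlr}
L.~Journel, T.~Leli\`evre and J.~Reygner. Condensation in Fleming--Viot particle systems with fast selection mechanism. arXiv:2407.02054, 2024.

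\bibitem[Jung et~al.(2026)]{jung}
G.~Jung, J.~Asnacios, M.~Ozawa, O.~Dauchot and E.~Bertin. Theory of collective learning in populations of adaptive agents. arXiv:2607.02171, 2026.

\bibitem[Kingman(1978)]{kingman}
J.~F.~C. Kingman. A simple model for the balance between selection and mutation. \emph{J. Appl. Probab.}, 15:1--12, 1978.

\bibitem[Mylius and Diekmann(1995)]{md}
S.~D. Mylius and O.~Diekmann. On evolutionarily stable life histories, optimization and the need to be specific about density dependence. \emph{Oikos}, 74:218--224, 1995.

\bibitem[Soille(2003)]{soille}
P.~Soille. \emph{Morphological Image Analysis}. Springer, second edition, 2003.

\bibitem[Stein(1970)]{stein}
E.~M. Stein. \emph{Topics in Harmonic Analysis Related to the Littlewood--Paley Theory}. Princeton University Press, 1970.

\end{thebibliography}

\appendix

\section{Notation}\label{app:notation}

We write $\Pi=\Pi_\kappa$ and $\langle\phi,f\rangle=\int\phi\,df$. The positive constants $c,C$ do not depend on $\beta$ or on the initial state, and may change from line to line. All estimates are meant for sufficiently large $\beta$. Open subsets of $H$ and $\X$ are relatively open. For every non-empty open $O\subset H$ we have $k_O:=\inf_hK(h,O)>0$.

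The open ball in $\Theta$ is denoted by $B(\theta,r)$. A \emph{domain} is a connected finite union of open balls of radius less than one. Chaining the Poincar\'e inequalities of overlapping balls gives
\begin{equation}\label{eq:poincare}
\inf_{z\in\RR}\int_D(w-z)^2\,d\theta\le C_D\int_D|\nabla w|^2\,d\theta
\end{equation}
on every domain $D$. For fixed $h$, the semigroup $P_t$ is symmetric with respect to $\mu_h:=e^{-\beta\LL(\theta,h)}d\theta$, with Dirichlet form
\[
\DE_h(w)=\frac1{\ve\beta}\int|\nabla w|^2\,d\mu_h .
\]
Finally, we set
\begin{equation}\label{eq:ell}
\ell(\theta,h):=\LL(\theta,h)-\Pi(\theta,h)=\min_y\max\{\LL(y,h),\ \CC_h(\theta,y)-\kappa\}.
\end{equation}

\section{Proof of Propositions~\ref{p:upper} and~\ref{p:niche}: a single agent}\label{app:one}

\subsection{Preliminaries}

In the next lemma, $\theta_T$ is the solution of \eqref{eq:sde}, started at $\theta$, after \emph{training time} $T=t/\ve$.

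\begin{lemma}[Short training times]\label{l:short}
The following hold uniformly in $h$ and $\theta$.
\begin{enumerate}[label=(\alph*)]
\item For each $T_0>0$ there is $C$ such that, for all $T\ge T_0$, the Lebesgue density of $\theta_T$ lies between $e^{-C\beta}$ and $e^{C\beta}$.
\item For $0<T\le1/\beta$, the law of $\theta_T$ is at least $c$ times the uniform law on $B(\theta,\sqrt{T/\beta})$.
\item There is $C_1$, depending only on $\LL$, with the following property. Fix $r\in(0,1/2)$. If $T\in[r,1]$ and $|\theta-y|\le2T$, then $\theta_T\in B(y,r)$ with probability at least $e^{-C_1T\beta}$. If $\theta\in B(y,r)$, the bound still holds when the path is also required to stay in $B(y,2r)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By the formulas of Girsanov and It\^o, the law of the path on $[0,T]$ has density
\[
\exp\Big(\frac\beta2\big[\LL(\theta,h)-\LL(\theta_T,h)\big]+\int_0^T\Big(\frac12\Delta_\theta\LL-\frac\beta4|\nabla_\theta\LL|^2\Big)(\theta_u,h)\,du\Big)
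\]
with respect to Brownian motion with generator $\beta^{-1}\Delta$. The exponent is at most $C\beta(|\theta_T-\theta|+T)$ in absolute value. Combining this with the Gaussian kernel of variance $2T/\beta$ gives (b), the first part of (c), and (a) for $T=T_0$. The Markov property extends (a) to $T\ge T_0$. For the last claim, the Brownian bridge stays within distance $r$ of the segment joining its endpoints with probability tending to one.
\end{proof}

\subsection{The upper bound}

The next lemma is a localised form of the path argument of \citet{hks}.

\begin{lemma}[Weighted Poincar\'e inequality]\label{l:weighted}
For every $\delta>0$, all large $\beta$, all $h\in H$ and all $w\in H^1(\Theta)$,
\[
\int e^{\beta\Pi}w^2\,d\mu_h\le e^{\delta\beta}\Big(\int w^2\,d\mu_h+\DE_h(w)\Big).
\]
\end{lemma}

\begin{proof}
Fix $(\theta_0,h_0)$, put $\ell_0=\ell(\theta_0,h_0)$, and let $y$ attain the minimum in \eqref{eq:ell}. Then $\LL(y,h_0)\le\ell_0$ and $\CC_{h_0}(\theta_0,y)\le\ell_0+\kappa$. Cover a nearly optimal path from $\theta_0$ to $y$ by small balls. This gives a domain $D$, balls $D_0\ni\theta_0$ and $D_1\ni y$ inside it, and a neighbourhood $O$ of $h_0$ such that, for $h\in O$,
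\[
\LL\le\ell_0+\kappa+\delta\ \text{ on }D,\qquad\LL\le\ell_0+\delta\ \text{ on }D_1,\qquad\ell\ge\ell_0-\delta\ \text{ on }D_0 .
\]
Since $e^{\beta\Pi}d\mu_h=e^{-\beta\ell}d\theta$, inequality \eqref{eq:poincare} yields
\begin{align*}
\int_{D_0}e^{\beta\Pi}w^2\,d\mu_h
&\le Ce^{-\beta(\ell_0-\delta)}\Big(\int_{D_1}w^2\,d\theta+\int_D|\nabla w|^2\,d\theta\Big)\\
&\le Ce^{2\delta\beta}\Big(\int w^2\,d\mu_h+\beta\ve e^{\kappa\beta}\,\DE_h(w)\Big).
\end{align*}
Finitely many sets $D_0\times O$ cover $\X$, and $\beta\ve e^{\kappa\beta}=e^{o(\beta)}$. Summing proves the claim with $3\delta$ in place of $\delta$.
\end{proof}

We also use the following theorem \citep[Chapter~III]{stein}. For $1<p<\infty$, a symmetric Markov semigroup extends to an analytic family of contractions of $L^p$ on the sector $|\arg t|<\frac\pi2(1-|2/p-1|)$. By Cauchy's formula, its generator $\mathcal A$ then satisfies
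\begin{equation}\label{eq:stein}
\|\mathcal AP_t\|_{L^p\to L^p}\le C_p/t ,
\end{equation}
with $C_p$ depending only on $p$.

\begin{proof}[Proof of Proposition~\ref{p:upper}]
Clearly $\omega\ge1$. Since $\Pi\le\kappa$, the times $t\le2\ve$ contribute at most $2\ve e^{\kappa\beta}=e^{o(\beta)}$.

Let $t>2\ve$, fix $x=(\theta,h)$, and normalise $\mu_h$ to be a probability measure, which does not affect Lemma~\ref{l:weighted}. By Lemma~\ref{l:short}(a), the law of the parameter at time $\ve$ has a density $v_0\le e^{C\beta}$ with respect to $\mu_h$. Hence $\|v_0\|_p^p\le e^{C(p-1)\beta}$ for $p\in(1,2]$. The density at time $t$ is the smooth positive function $v=P_{t-\ve}v_0$. By H\"older's inequality and \eqref{eq:stein},
\[
\DE_h(v^{p/2})=\frac{p^2}{4(p-1)}\int(-\mathcal Av)\,v^{p-1}\,d\mu_h\le\frac{C_p'}t\,\|v_0\|_p^p .
\]
We use $v\le1+v^p$ and apply Lemma~\ref{l:weighted} to $w=1$ and to $w=v^{p/2}$:
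\[
P_te^{\beta\Pi}(x)=\int e^{\beta\Pi}v\,d\mu_h\le e^{\delta\beta}\Big[1+e^{C(p-1)\beta}\Big(1+\frac{C_p'}t\Big)\Big].
\]
The bound is uniform in $x$. Integrating, and using $\log(1/\ve)=O(\beta)$, we get $\limsup\beta^{-1}\log\omega\le\delta+C(p-1)$. Now let $\delta\to0$ and $p\to1$.
\end{proof}

\subsection{The lower bound}

\begin{lemma}[Equilibration in a valley]\label{l:valley}
Let $V$ be a connected component of $\{\LL(\cdot,h_0)<z_2\}$. Let $D$ be a domain with $\overline D\subset V$ that contains a minimiser of $\LL(\cdot,h_0)$ on $V$. Put $z_0=\min_V\LL(\cdot,h_0)$ and $z_1=\max_{\overline D}\LL(\cdot,h_0)$, and let
\[
z_1-z_0<k_1<k_2<z_2-z_0 .
\]
Then there is a neighbourhood $O$ of $h_0$ such that, for each domain $A\subset D$ and all large $\beta$,
\[
P_t\one_{A\times O}(\theta,h)\ge c\,\frac{\mu_h(A)}{\mu_h(V)}\qquad\text{for }(\theta,h)\in D\times O,\quad e^{k_1\beta}\le t/\ve\le e^{k_2\beta}.
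\]
\end{lemma}

\begin{proof}
Choose $\delta>0$ such that $8\delta$ is smaller than both $k_1-z_1+z_0$ and $z_2-z_0-k_2$. Choose $O$ so that $\|\LL(\cdot,h)-\LL(\cdot,h_0)\|_\infty\le\delta$ for $h\in O$, and a domain $D'\supset\overline D$ on which $\LL(\cdot,h_0)\le z_1+\delta$. Norms and inner products are those of $L^2(\mu_h)$. Put $u=t-\ve/\beta\in[t/2,t]$. Call $\varphi$ \emph{admissible} if $\varphi\mu_h$ is a probability measure on $D'$ with Lebesgue density at most $e^{\delta\beta}$.

\textit{The starting point is forgotten.}
For admissible $\varphi,\varphi'$, inequality \eqref{eq:poincare} gives
\[
(\varphi-\varphi',w)^2\le Ce^{\delta\beta}\int_{D'}|\nabla w|^2\,d\theta\le C\beta\ve\,e^{\beta(z_1+3\delta)}\,\DE_h(w).
\]
The spectral theorem gives $\DE_h(P_{u/2}w)\le\|w\|^2/u$. By duality,
\begin{equation}\label{eq:forget}
\|P_{u/2}(\varphi-\varphi')\|^2\le C\beta e^{\beta(z_1-k_1+3\delta)}\le C\beta e^{\beta(z_0-5\delta)}=\frac{o(1)}{\mu_h(V)},
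\end{equation}
where we used $\mu_h(V)\le Ce^{-\beta(z_0-\delta)}$.

\textit{The mass remains in the valley.}
The function $\chi=\one_V\min\{1,(z_2-\LL(\cdot,h_0))/\delta\}$ is Lipschitz and equals one on $D'$. Its gradient vanishes where $\LL(\cdot,h_0)<z_2-\delta$. Therefore
\[
\|P_{u/2}\chi-\chi\|^2\le u\,\DE_h(\chi)\le Ce^{\beta(k_2-z_2+2\delta)}\le Ce^{-\beta(z_0+6\delta)} .
\]
Let $\varphi_0\mu_h$ be the uniform law on a fixed ball in $D$ where $\LL(\cdot,h_0)\le z_0+\delta$. Then $\varphi_0$ is admissible, $(\varphi_0,\chi)=1$, and $\|\varphi_0\|^2\le Ce^{\beta(z_0+2\delta)}$. Hence $(P_{u/2}\varphi_0,\chi)\to1$. Since $\|\chi\|^2\le\mu_h(V)$,
\begin{equation}\label{eq:remain}
\|P_{u/2}\varphi_0\|^2\ge\frac{1-o(1)}{\mu_h(V)} .
\end{equation}

\textit{Conclusion.}
By \eqref{eq:forget} and \eqref{eq:remain}, all admissible $\varphi,\varphi'$ satisfy
\[
(P_u\varphi,\varphi')=(P_{u/2}\varphi,P_{u/2}\varphi')\ge\frac1{2\mu_h(V)} .
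\]
Take $\varphi\mu_h$ uniform on $B(\theta,1/\beta)$ and $\varphi'=\one_A/\mu_h(A)$. Both measures have Lebesgue density at most $C\beta^d$, the second because $\LL$ is Lipschitz and $A$ is a finite union of balls. So both are admissible. Lemma~\ref{l:short}(b), applied over the initial time $\ve/\beta$, completes the proof.
\end{proof}

Note that if $A$ contains all minimisers of $\LL(\cdot,h_0)$ on $V$, then $\inf_{V\setminus A}\LL(\cdot,h_0)>z_0$. After shrinking $O$ we then have
\begin{equation}\label{eq:ratio}
\inf_{h\in O}\mu_h(A)/\mu_h(V)\to1 .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{p:niche}]
The factor $e^{-t}$ in \eqref{eq:niche} is at least $e^{-4}$, so it only affects constants.

\textit{Part (i) when $\Pi(x_0)=\kappa$.}
Let $\Gamma=\Gamma_0=A\times O\subset U_0$ with $A$ a ball, and let $s=\ve\beta^{-4}$. Lemma~\ref{l:short}(b) gives \eqref{eq:niche} with constant $q$, and $sq=e^{-\beta(\kappa+o(1))}$.

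\textit{Part (i) when $\Pi(x_0)<\kappa$.}
Put $z_2=\ell(x_0)+\kappa=\LL(x_0)+\kappa-\Pi(x_0)$, and let $V$ be the component of $\{\LL(\cdot,h_0)<z_2\}$ containing $\theta_0$. It contains the closure of $B(\theta_0,R)$ for any $R$ as in the statement. Every $y\in V$ has $\CC_{h_0}(\theta_0,y)-\kappa<\ell(x_0)$, so \eqref{eq:ell} forces $\LL(y,h_0)\ge\ell(x_0)$. Thus $z_0\ge\ell(x_0)$.

Choose a domain $D$ with $\overline D\subset V$ that contains $B(\theta_0,R)$ and the compact set of minimisers in $V$. Fix $0<\delta'\le\delta/4$ with $3\delta'<z_2-z_1$, and apply Lemma~\ref{l:valley} with $k_1=z_2-z_0-3\delta'$ and $k_2=z_2-z_0-\delta'$. Set
\[
s=\ve e^{\beta(z_2-z_0-2\delta')}=e^{-\beta(z_0-\ell(x_0)+2\delta'+o(1))}\le\beta^{-2},\qquad q=e^{-\beta(\LL(x_0)-z_0+\delta')}.
\]
The lemma applied to $D$, together with \eqref{eq:ratio}, gives the first bound in \eqref{eq:niche}. Applied to a small ball $A$ around $\theta_0$, with $O$ small, it gives the second. Finally $sq=e^{-\beta(\Pi(x_0)+3\delta'+o(1))}$.

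\textit{Part (ii).}
Take $z_2>\LL(x_0)+\kappa$ from the definition of a strictly deep state, and $D=B(\theta_0,R)$ with $R\Lip<\kappa$. Then $z_1-z_0<\kappa<z_2-z_0$, so we may choose $k_1<\kappa<k_2$. Lemma~\ref{l:valley} now covers $\beta^{-2}\le t\le4$. Moreover \eqref{eq:ratio} applies both to $D$ and to a small ball $A$ around $\theta_0$.
\end{proof}

\section{Proof of Theorem~\ref{t:pde}: the kinetic equation}\label{app:pde}

All estimates below are uniform in $f_0$, so it is enough to treat $t=0$. Put $\Lambda=\max J$ and $Z(u)=\langle e^{\alpha\F},f(u)\rangle$. Choose $\delta>0$ with $J\le\Lambda-4\delta$ on $U^c$.

\textit{Weight outside $U$.}
By \eqref{eq:mild}, $\int_0^1\langle e^{\beta\Pi},f(u)\rangle\,du\le2\omega$. On $U^c$ we have $e^{\alpha\F}\le e^{\beta(\Lambda-4\delta+o(1))}e^{\beta\Pi}$. Proposition~\ref{p:upper} therefore gives
\begin{equation}\label{eq:outpde}
\int_0^1\langle e^{\alpha\F}\one_{U^c},f(u)\rangle\,du\le e^{\beta(\Lambda-3\delta)} .
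\end{equation}
It remains to show that $\mathcal B=\{u\in[0,1]:Z(u)\le e^{\beta(\Lambda-2\delta)}\}$ has vanishing measure, because \eqref{eq:outpde} implies $\int_0^1G[f(u)](U^c)\,du\le|\mathcal B|+e^{-\delta\beta}$.

\textit{Growth of a niche.}
Proposition~\ref{p:niche}(i) at a maximiser of $J$ provides a niche with $sq\inf_{\Gamma_0}e^{\alpha\F}\ge e^{\beta(\Lambda-\delta)}$. Fix $\eta\in(0,1)$ and $i\in\{0,1,2\}$, and set
\[
t_k=\eta+(3k+i)s,\qquad I_k=[t_k+s,t_k+2s],\qquad S_k=f(t_k)(\Gamma),\qquad\phi_k=|\mathcal B\cap I_k|/s .
\]
Keeping only $t-u\in[\eta/2,\eta]$ in \eqref{eq:mild} and using Lemma~\ref{l:short}(a), we find $S_0\ge e^{-C\beta}$, with $C$ depending on $\eta$.

Restart \eqref{eq:mild} at $t_k$. By \eqref{eq:niche}, $f(u)(\Gamma_0)\ge qS_k$ for $u\in I_k$. A child of a parent in $\Gamma_0$ lies in $\Gamma$ with probability at least $k_O$. If it is born during $I_k$, its age at time $t_{k+1}$ is in $[s,2s]$. Hence
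\[
S_{k+1}\ge cS_k+c\,k_O\int_{I_k}\frac{qS_k\inf_{\Gamma_0}e^{\alpha\F}}{Z(u)}\,du\ \ge\ c'S_k\big(1+e^{\delta\beta}\phi_k\big).
\]
By concavity, $\log(1+e^{\delta\beta}\phi_k)\ge\delta\beta\phi_k$. Summing logarithms over $0\le k\le1/s$ and using $S_k\le1$, we obtain
\[
\delta\beta\sum_k\phi_k\le C\beta+C/s,\qquad\text{so}\qquad s\sum_k\phi_k\le C(s+1/\beta)\to0 .
\]
The intervals $I_k$ for the three values of $i$ cover $[\eta+s,1]$. Thus $\limsup|\mathcal B|\le\eta$, and $\eta$ is arbitrary.

\textit{The hyperparameter density.}
Training does not change $h$, so
\[
\rho(t)=e^{-t}\rho(0)+\int_0^te^{-(t-u)}\int K(h,\cdot)\,G[f(u)](d\theta,dh)\,du .
\]
The map $h\mapsto K(h,\cdot)$ is continuous in total variation. Split the time integral into unit intervals and apply the first claim with $U=\{|h-h^\dagger|<r\}$. Letting $r\to0$ proves the second claim. \qed

\section{Proof of Theorems~\ref{t:finite} and~\ref{t:depth}: finite populations}\label{app:finite}

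\subsection{Preliminaries}

A \emph{life} is the period between two successive replacements of an agent, or before its first replacement. We number the lives by birth time, starting with the $N$ initial ones, and give each its own exponential duration and its own Brownian motion. The birth time, parent and birth state of a life are determined by the earlier lives and by fresh selection and mutation variables. Its duration and Brownian motion are independent of these data and of the \emph{entire} paths of all earlier lives. The Brownian motion keeps this independence when we also condition on all the clocks.

\begin{lemma}[Occupation bounds]\label{l:occ}
The following hold for every initial configuration.
\begin{enumerate}[label=(\alph*)]
\item For $t\ge1$ we have $\EE\langle e^{\beta\Pi},f^N(t)\rangle\le2\omega$. If moreover $0\le\psi\le N\omega$ and $\|P_u\psi\|_\infty\le\|P_ue^{\beta\Pi}\|_\infty$ for all $u\ge0$, then $\EE\exp(\langle\psi,f^N(t)\rangle/\omega)\le e^4$.
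\item For $u\le1$, the conditional expectation of $\frac1N\sum_{j\ne i}e^{\beta\Pi(X^j_u)}$ given the initial life of agent $i$ is at most $\langle P_ue^{\beta\Pi},f^N(0)\rangle+\omega$.
\item There is $C_2$, depending only on $\LL$, such that $\PP(X^1_t\in\Gamma)\ge e^{-C_2\beta}$ for each fixed non-empty open $\Gamma\subset\X$, all large $\beta$ and all $t\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $u_i$ be the age of agent $i$ at time $t$. The ages are independent, with density $e^{-u}$ on $[0,t)$ and an atom at $t$. The function $u\mapsto\|P_ue^{\beta\Pi}\|_\infty$ is non-increasing, so $\EE\|P_{u_i}e^{\beta\Pi}\|_\infty\le2\omega$ when $t\ge1$. Conditioning on the clocks and on the birth state gives the first bound in (a).

Put $\Phi=\psi/(N\omega)\in[0,1]$, so that $e^\Phi\le1+2\Phi$. Condition on the clocks and integrate out the Brownian motions of the $N$ current lives, from the youngest to the oldest. This gives
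\[
\EE\prod_ie^{\Phi(X^i_t)}\le\EE\prod_i\big(1+2\|P_{u_i}\Phi\|_\infty\big)\le(1+4/N)^N\le e^4 .
\]

For (b), the clock and the initial life of an agent $j\ne i$ are independent of the initial life of $i$. The initial life of $j$ contributes at most $P_ue^{\beta\Pi}(X^j_0)$. Its later lives contribute at most $\int_0^u\|P_ve^{\beta\Pi}\|_\infty\,dv\le\omega$.

For (c), we may assume $\Gamma=A\times O$. With probability at least $c\,k_O$, agent $1$ has age in $[1/2,1)$ and hyperparameter in $O$. Now apply Lemma~\ref{l:short}(a) with $T_0=1/2$.
\end{proof}

\begin{lemma}[Offspring]\label{l:offspring}
Let $I$ be a time interval and $t\ge\sup I$. Let $U',\Gamma\subset\X$ be measurable, and let $O\subset H$ be open and non-empty. Suppose that, for some $p>0$,
\[
e^{-(t-u)}P_{t-u}\one_\Gamma(\theta,h')\ge p\qquad\text{whenever }u\in I,\ (\theta,h)\in U',\ h'\in O .
\]
Then, with $c_O=k_O/16$, for every $z>0$,
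\[
\PP\Big(Np\int_IG[f^N(u)](U')\,du\ge z,\ \ Nf^N(t)(\Gamma)<c_Oz\Big)\le2e^{-c_Oz}.
\]
\end{lemma}

\begin{proof}
Let $Y$ be a counting process with continuous compensator $\bar Y$, or a sum of adapted indicators with $\bar Y$ the sum of their conditional probabilities. Then $\exp(-Y+(1-e^{-1})\bar Y)$ is a supermartingale, so the terminal values satisfy
\begin{equation}\label{eq:chernoff}
\PP(\bar Y\ge v,\ Y\le v/4)\le e^{-v/4}.
\end{equation}
First let $Y$ count the births during $I$ with parent in $U'$ and new hyperparameter in $O$. Its intensity is at least $k_ONG[f^N(u)](U')$. Apply \eqref{eq:chernoff} with $v=k_Oz/p$. Next reveal the lives in order of birth. Each life counted by $Y$ is still running, and lies in $\Gamma$, at time $t$ with conditional probability at least $p$. Apply \eqref{eq:chernoff} to the number of such lives, with $v=k_Oz/4$.
\end{proof}

For an open set $U\subset\X$, to be specified in each application, define
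\[
b=G[f^N](U),\qquad Q=\langle e^{\beta\Pi}\one_{U^c},f^N\rangle,\qquad W_{\mathrm{out}}=\sum_{i:X^i\notin U}e^{\alpha\F(X^i)} .
\]
By the Markov property, to verify Definition~\ref{d:select} it suffices to find $t_\star=e^{C\beta}$ such that
\begin{equation}\label{eq:goal}
\int_{t_\star}^{t_\star+1}\EE\,(1-b(t))\,dt\to0\qquad\text{uniformly in the initial configuration.}
\end{equation}
We may always shrink $U$, provided that it still contains the set to be selected.

\subsection{Takeover by a niche}

\begin{proposition}\label{p:takeover}
Consider a niche with $\Gamma_0\subset U\subset D\times H$. Suppose that $\gamma>0$ and $m=m(\beta)\ge1$ satisfy:
\begin{enumerate}[label=(\roman*)]
\item $W_{\mathrm{out}}\le m\inf_{\Gamma_0}e^{\alpha\F}$ in every configuration with $Q\le e^{\gamma\beta}$;
\item $g:=Nsq/m\ge\beta^3$, and either $g\ge e^{c\beta}$ or $q\ge c$.
\end{enumerate}
Then \eqref{eq:goal} holds.
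\end{proposition}

\begin{proof}
Let $S$ and $M$ be the numbers of agents in $\Gamma$ and in $\Gamma_0$. By (i),
\begin{equation}\label{eq:b}
b\ge\frac M{M+m}\qquad\text{whenever }Q\le e^{\gamma\beta}.
\end{equation}
By (ii), $Ns\ge g\ge\beta^3$ and $q\ge1/N$. Put $\psi=s^{-1}\int_s^{2s}P_ue^{\beta\Pi}\,du$, so that $\psi\le\omega/s\le N\omega$. Call a configuration \emph{tame} if $\langle\psi,f^N\rangle\le\beta^2\omega$. Lemma~\ref{l:occ}(a) gives
\begin{equation}\label{eq:tame}
\PP(\text{the configuration at time $t$ is not tame})\le e^{4-\beta^2}\qquad\text{for }t\ge1 .
\end{equation}

\textit{One generation.}
We claim that there is $c_1\in(0,1)$ such that, from any tame configuration with $S(0)\ge y\ge1$,
\begin{equation}\label{eq:step}
\PP\big(S(3s)\ge c_1(Ns\wedge gy)\big)\ge c_1(1\wedge yq).
\end{equation}
We may take $y$ to be an integer. Tag $y$ agents in $\Gamma$ and put $\nu=1\wedge yq$. By tameness, at least half of the times $u\in[s,2s]$ satisfy $\langle P_ue^{\beta\Pi},f^N(0)\rangle\le2\beta^2\omega$. Fix such a time.

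By \eqref{eq:niche}, the initial life of a tagged agent $i$ is running and lies in $\Gamma_0$ at time $u$ with probability at least $q$. Thin these events with independent coins, to obtain independent events $E_i$ of probability exactly $q$. Their count $\tilde M\le M(u)$ is binomial, and the Paley--Zygmund inequality gives $\PP(\tilde M>yq/2)\ge\nu/8$.

On $E_i$, agent $i$ does not contribute to $Q(u)$. Lemma~\ref{l:occ}(b) and Proposition~\ref{p:upper} thus give
\[
\PP(Q(u)>e^{\gamma\beta}\mid E_i)\le3\beta^2\omega e^{-\gamma\beta}=o(1).
\]
The same computation gives this bound without the conditioning. Hence $\PP(\tilde M>0,\ Q(u)>e^{\gamma\beta})=o(\nu)$. Since $\tilde M$ is an integer, $\tilde M>yq/2$ implies $\tilde M\ge(1\vee yq)/2$. By \eqref{eq:b}, with probability at least $\nu/16$,
\begin{equation}\label{eq:blow}
b(u)\ge\frac14\Big(1\wedge\frac{1\vee yq}m\Big).
\end{equation}
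The fraction of $[s,2s]$ on which \eqref{eq:blow} holds lies in $[0,1]$ and has mean at least $\nu/32$. It is therefore at least $\nu/64$ with probability at least $\nu/64$. On that event,
\[
N\int_s^{2s}b(u)\,du\ge\frac{Ns}{256}\Big(1\wedge\frac{yq}m\Big)=\frac{Ns\wedge gy}{256}.
\]
Apply Lemma~\ref{l:offspring} with $U'=U$, $I=[s,2s]$, $t=3s$ and $p$ equal to the constant in \eqref{eq:niche}. This is allowed because $U\subset D\times H$. The error is at most $2e^{-c\beta^3}$, which is $o(\nu)$ as $\nu\ge1/N$. This proves \eqref{eq:step}.

\textit{Invasion.}
Call the multiples of $3s$ \emph{grid times}. A grid time is \emph{full} if $S\ge c_1Ns$, and \emph{marked} if it is full or the configuration is not tame. Let $k_\star=\lceil\log N/\log(c_1g)\rceil$. Iterating \eqref{eq:step}, from any configuration with $S\ge1$ a marked time occurs within $k_\star$ steps with probability at least $(c_1q)^{k_\star}$.

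This probability is at least $e^{-C\beta}$. Indeed, by (ii), either $k_\star$ is bounded and $q\ge1/N$, or $k_\star\le C\beta$ and $q\ge c$. In both cases $3sk_\star\to0$. Together with Lemma~\ref{l:occ}(c), this shows that every time interval of length $3$ contains a marked time with conditional probability at least $e^{-C\beta}$, given the past. For $t_\star=e^{(C+1)\beta}$, there is then a marked time in $[1,t_\star/2]$ with probability tending to one.

\textit{Persistence.}
Start from a full time. By \eqref{eq:niche} and a binomial tail bound, $S\ge c_2Ns$ at each of the next $\lfloor\beta^2\rfloor$ grid times, except with probability $\beta^2e^{-cNs}$. The value $y=c_2Ns$ satisfies $yq\ge1$ and $gy\ge Ns$. By \eqref{eq:step}, a tame grid time with $S\ge c_2Ns$ is therefore followed by a full one with probability at least $c_1$. The probability that none of the next $\lfloor\beta^2\rfloor$ grid times is marked is thus at most
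\[
\beta^2e^{-cNs}+(1-c_1)^{\lfloor\beta^2\rfloor-1}\le e^{-c\beta^2}.
\]
The interval $[1,t_\star+5]$ contains only $e^{O(\beta)}$ grid times. By \eqref{eq:tame} and a union bound, the following holds with probability tending to one. All these grid times are tame, one of them before $t_\star/2$ is full, and from then until $t_\star+1$ successive full times are at most $3\beta^2s$ apart.

\textit{Conclusion.}
Fix $t\in[t_\star,t_\star+1]$. With probability tending to one, $[t-4\beta^2s,t-s]$ contains a full time. This interval has $O(\beta^2)$ grid times. Given that a specified one is full, \eqref{eq:niche} yields $M(t)\ge c_1Nsq/2=c_1gm/2$, except with probability $e^{-cg}$. By Lemma~\ref{l:occ}(a), also $Q(t)\le e^{\gamma\beta}$ with probability tending to one. Then \eqref{eq:b} gives $1-b(t)\le2/(c_1g)$. All estimates are uniform in $t$ and in the initial configuration, which proves \eqref{eq:goal}.
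\end{proof}

\subsection{Proof of Theorem~\ref{t:finite}}

Write $\Lambda=\Lambda_n$. By Assumption~\ref{a:nondeg}(i), we may suppose that $U\subset B(\theta^\dagger,R)\times H$, with $R\in(0,1/3)$ fixed in each case below. By compactness, there is $\gamma>0$ such that $J\le\Lambda-4\gamma$ on $U^c\cap\{\Pi\le n+2\gamma\}$.

If $Q\le e^{\gamma\beta}$, every agent outside $U$ has $e^{\beta\Pi}\le Ne^{\gamma\beta}$, and hence $\Pi\le n+2\gamma$. Consequently
\begin{equation}\label{eq:out}
W_{\mathrm{out}}\le e^{\beta(\Lambda-4\gamma+o(1))}NQ\le Ne^{\beta(\Lambda-2\gamma)}\qquad\text{whenever }Q\le e^{\gamma\beta}.
\end{equation}
By Assumption~\ref{a:nondeg}(ii), one of the following two cases occurs.

\medskip
\textit{Case 1: some $x^\dagger\in\M_n$ with $\Pi(x^\dagger)<\kappa$ lies in the closure of $\{\Pi<n\}$.}
Take $R$ with $2R\Lip<\kappa-\Pi(x^\dagger)$. Choose $x_0\in U$ close to $x^\dagger$ such that $\Pi_0:=\Pi(x_0)$ satisfies
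\[
\Pi_0<n,\qquad J(x_0)>\Lambda-\gamma,\qquad2R\Lip<\kappa-\Pi_0 .
\]
Put $\delta=(\gamma\wedge(n-\Pi_0))/3$. Proposition~\ref{p:niche}(i) gives a niche with $\Gamma_0\subset U$, $D\supset B(\theta_0,2R)\supset B(\theta^\dagger,R)$, and
\[
sq\ge e^{-\beta(\Pi_0+\delta)},\qquad\inf_{\Gamma_0}e^{\alpha\F}\ge e^{\beta(\Lambda+\Pi_0-\gamma)} .
\]
Let $m=Ne^{-\beta(\Pi_0+2\delta)}\ge1$. Condition (i) of Proposition~\ref{p:takeover} follows from \eqref{eq:out}, and $g\ge e^{\delta\beta}$. This proves \eqref{eq:goal}.

\medskip
\textit{Case 2: $n>\kappa$ and $\Pi=\kappa$ on $\M_n$.}
Now there may be no valley in which the children of all parents in $U$ equilibrate. We follow instead the logarithm of the number of agents near a maximiser $x^\dagger=(\theta^\dagger,h^\dagger)$, as is common in stochastic adaptive dynamics \citep{bcs}.

Let $C_1$ be as in Lemma~\ref{l:short}(c), and take $R$ with $14C_1R\le n-\kappa$. Since $a\F(x^\dagger)=\Lambda+\kappa$, we can choose a neighbourhood $O$ of $h^\dagger$ such that, for all small $r\in(0,R)$, the sets
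\[
\Gamma=B(\theta^\dagger,r)\times O,\qquad\Gamma'=B(\theta^\dagger,2r)\times O
\]
lie in $U$, and $e^{\alpha\F}\ge e^{\beta(\Lambda+\kappa-\gamma)}$ on $\Gamma'$. Put
\[
s=\ve r,\qquad\lambda=2C_1r,\qquad j=\lceil R/r\rceil,\qquad\bar\zeta=n-\kappa-4C_1R .
\]
We take $r$ so small that $\lambda\le\gamma/10$. Note that $\bar\zeta\ge10C_1R\ge(j+3)\lambda$.

Let $I_k=[ks,(k+1)s]$, and let $e^{\beta\zeta_k}$ be the number of agents in $\Gamma$ at time $ks$. A \emph{resident} of the window $I_k$ is a life that stays in $\Gamma'$ throughout $I_k$ and lies in $\Gamma$ at both ends. The window is \emph{lost} if $1-b\ge1/\beta$ on a subset of $I_k$ of measure at least $2s/\beta$. Otherwise it is \emph{won}, and then $\int_{I_k}(1-b)\,dt\le3s/\beta$.

\textit{Three rules.}
Let $t_\star=e^{(C_1+C_2+1)\beta}$, which does not depend on $r$. With probability tending to one, every window in $[1,t_\star+3]$ obeys the following rules.
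\begin{enumerate}[label=(R\arabic*)]
\item If $\zeta_k\ge2\lambda$, then $I_k$ has at least $e^{\beta(\zeta_k-\lambda)}$ residents. In particular $\zeta_{k+1}\ge\zeta_k-\lambda$.
\item If $I_k$ is lost and has $y\ge1$ residents, then $e^{\beta\zeta_{k+2}}\ge y\,e^{\beta(\gamma-2\lambda)}$.
\item If $I_k$ is won, then $\zeta_{k+j+1}\ge\bar\zeta$.
\end{enumerate}
There are $e^{O(\beta)}$ pairs $(k,y)$, so it suffices to show that each rule fails with probability at most $\exp(-e^{c\beta})$.

For (R1), Lemma~\ref{l:short}(c) shows that the agents in $\Gamma$ become residents independently, each with probability at least $e^{-s}e^{-\lambda\beta/2}$. A binomial tail bound applies.

For (R2), we have $e^{\beta\Pi}\le N$ because $n>\kappa$. Lemma~\ref{l:occ}(a) with $\psi=e^{\beta\Pi}$ gives $\PP(Q(t)>e^{\gamma\beta})\le\exp(4-e^{\gamma\beta}/\omega)$. By Markov's inequality, outside an event of probability $\exp(-e^{c\beta})$, the times in $I_k$ with $Q>e^{\gamma\beta}$ have measure at most $s/\beta$. A lost window then contains a set of measure at least $s/\beta$ on which, by \eqref{eq:out}, the total weight $W_{\mathrm{out}}/(1-b)$ is at most $\beta Ne^{\beta(\Lambda-2\gamma)}$. Hence
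\[
N\int_{I_k}G[f^N(t)](\Gamma')\,dt\ge y\,s\beta^{-2}e^{\beta(\kappa+\gamma)}=y\,e^{\beta(\gamma+o(1))}.
\]
Children born during $I_k$ have training time in $[r,2r]$ at time $(k+2)s$. Apply Lemma~\ref{l:offspring} with $U'=\Gamma'$ and $p=e^{-1-\lambda\beta}$, as provided by Lemma~\ref{l:short}(c).

For (R3), a won window has $\int_{I_k}b\,dt\ge s/2$. Children born during $I_k$ have training time in $[R,3R]$ at time $(k+j+1)s$. Apply Lemma~\ref{l:offspring} with $U'=U$, $p=e^{-1-3C_1R\beta}$ and $z=Nps/2$.

\textit{Invasion.}
By Lemmas~\ref{l:occ}(c) and~\ref{l:short}(c), every time interval of length $3$ contains a window with a resident with conditional probability at least $e^{-1-(C_1+C_2)\beta}$. With probability tending to one, there is such a window $I_k$ in $[1,t_\star/2]$. The rest of the argument is deterministic. Rules (R1) and (R2) imply
\begin{equation}\label{eq:gain}
\zeta_{i+2}\ge\zeta_i+\gamma/2\qquad\text{if $\zeta_i\ge2\lambda$ and $I_i$ is lost.}
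\end{equation}
If $I_k$ is lost, then $\zeta_{k+2}\ge2\lambda$ by (R2). Since $\zeta_i\le n+1$ for all $i$, \eqref{eq:gain} shows that one of $I_k,I_{k+2},I_{k+4},\dots$ is won within a bounded number of steps. By (R3), the level $\bar\zeta$ is reached before time $t_\star-1$.

\textit{Persistence.}
Suppose that $\zeta_i\ge\bar\zeta$. This level is attained again at index $i+2$ if $I_i$ is lost, by \eqref{eq:gain}, and at index $i+j+1$ if it is won, by (R3). In between, (R1) keeps the sequence at or above $\bar\zeta-(j+1)\lambda\ge2\lambda$. Thus $\zeta_i\ge2\lambda$ from then on, up to time $t_\star+3$.

\textit{Conclusion.}
For each of the at most $1/s+2$ windows $I_i$ that meet $[t_\star,t_\star+1]$, we now have
\[
\zeta_{i+2}-\zeta_i\ge-2\lambda+\frac\gamma2\,\one\{I_i\text{ is lost}\}.
\]
The left-hand sides sum to at most $2(n+1)$. As $s\le r$, the lost windows have total length at most
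\[
\frac{2s}\gamma\Big(2\lambda\Big(\frac1s+2\Big)+2(n+1)\Big)\le\frac{Cr}\gamma ,
\]
with $C$ independent of $r$. The won windows contribute $O(1/\beta)$ to the integral in \eqref{eq:goal}, whose upper limit is therefore at most $Cr/\gamma$. Neither $\gamma$ nor $t_\star$ depends on $r$, so we may let $r\to0$. \qed

\subsection{Additional proofs}

\begin{proof}[Proof of Theorem~\ref{t:depth}]
Let $\F^\dagger=\max\{\F(x):\Pi(x)=0\}$. We may suppose that $U\subset B(\theta^\dagger,R)\times H$, with $R<1/2$ and $2R\Lip<\kappa$. By compactness, there is $\gamma>0$ such that $\F\le\F^\dagger-2\gamma$ on $U^c\cap\{\Pi\le2\gamma\}$.

If $Q\le e^{\gamma\beta}$, at most $Ne^{-\gamma\beta}$ agents outside $U$ have $\Pi>2\gamma$. When $n=0$, there are none. When $a=0$, their total weight is at most $Ne^{-\gamma\beta+\alpha\max\F}\le Ne^{\alpha(\F^\dagger-2\gamma)}$. In both cases $W_{\mathrm{out}}\le2Ne^{\alpha(\F^\dagger-2\gamma)}$.

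Choose a strictly deep $x_0\in U$ with $\F(x_0)>\F^\dagger-\gamma$. Proposition~\ref{p:niche}(ii) gives a niche with $s=\beta^{-2}$, constant $q$, $D\supset B(\theta_0,2R)\supset B(\theta^\dagger,R)$, and $\Gamma_0\subset U\cap\{\F>\F^\dagger-\gamma\}$. Condition (i) of Proposition~\ref{p:takeover} holds with $m=1\vee2Ne^{-\gamma\alpha}$. Moreover
\[
g=q\beta^{-2}\big(N\wedge\tfrac12e^{\gamma\alpha}\big)\ge\beta^3,
\]
because $N\ge\beta^6$ and $\alpha/\log\beta\to\infty$. Hence \eqref{eq:goal} holds.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:N}]
If $n>\Pi(x^\dagger)$, then $\M_n=\{x^\dagger\}$ and Assumption~\ref{a:nondeg} holds, so Theorem~\ref{t:finite} applies. If $n<\Pi(x^\dagger)$, choose an open $U\ni x^\dagger$ with $\inf_U\Pi>n$. By Lemma~\ref{l:occ}(a), the probability that $U$ contains an agent at a given time $t\ge1$ is at most $2N\omega e^{-\beta\inf_U\Pi}$, which tends to zero. Hence $\sup_{t\ge1}\EE\,G[f^N(t)](U)\to0$.
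\end{proof}

\end{document}
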